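# IDENTIFICATION OF AN ANISOTROPIC QUASILINEAR PARABOLIC EQUATION FROM ONE GENERIC HEATING EXPERIMENT

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the recovery of $v=(c,A,B,q)$ in the equation $c(y)y_t-\operatorname{div}(A(y)\nabla y)+B(y)\cdot\nabla y+q(y)y=0$ from the boundary values of one solution. The domain is smooth and bounded in $\mathbb R^n$, $n\ge2$. The coefficients are smooth, $c>0$, $A$ is a positive definite matrix and $q\ge0$. The initial temperature is zero. The boundary flux is $\max(G,0)\not\equiv0$, where $G$ is smooth, initially negative and increasing in time. For each $v$ there is an open dense set of such $G$ for which the boundary temperature determines all of $v$ on the whole range of temperatures reached. If $c(0)$ and $A(0)$ are known and the coefficients obey a priori $C^\infty$ bounds, the recovery is Hölder stable with every exponent below one and needs data only near the hottest points. Convergence of the solutions of the associated optimal control problem follows.

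**AMS Subject Classification:** 35R30, 35K59, 49J20, 49K40

**Key Words:** quasilinear parabolic equation, controls in the coefficients, single measurement, uniqueness and stability theorems

## 1. Introduction

Farag, Talaat and Kamal [1] seek temperature-dependent orthotropic conductivities and convection coefficients by fitting the boundary temperature produced by one heat flux. Their uniqueness theorem concerns a regularized functional and a dense set of priors. It leaves open whether the experiment determines the coefficients at all.

For scalar coefficients this question is classical, mainly in one space dimension [2-4]. Egger, Pietschmann and Schlottbom [5] recorded the multidimensional problem as open, and identified a scalar conductivity up to a prescribed error by a slow experiment. Exact results use interior final-time data [6] or infinitely many boundary inputs [7-9]. One random input suffices for finite-dimensional classes of space-dependent conductivities [10]. Semilinear terms are treated in [11, 12].

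In this work we show that, for $n\ge2$, one generic experiment determines the heat capacity, the full conductivity matrix, the convection and the absorption. These are $n(n+1)/2+n+2$ smooth functions of the temperature. The body starts at constant temperature and is heated by an increasing flux (Assumption 2.2). We assume no analyticity, smallness or ordering of the coefficients.

Theorem 3.1 shows that, for each material, an explicit nondegeneracy condition holds on an open dense set of experiments. Under this condition Theorem 5.1 gives global uniqueness. Theorem 4.1 gives almost Lipschitz stability on bounded sets of coefficients when $c(0)$ and $A(0)$ are known, and Theorem 5.2 treats the control problem. We know of no earlier uniqueness theorem for a temperature-dependent conductivity matrix from a single transient boundary measurement.

Following the largest temperature upwards is an old idea [3, 11], as is the use of singular solutions [13, 7, 9]. The new point is Lemma 4.2. It shows that one nondegenerate hottest point supplies infinitely many Volterra-type inequalities, so that many unknown functions can be separated there. It rests on the irrationality of $\sqrt{1+|k|^2}$, in the spirit of the antilocality theorem of [14]. We also use Thom's transversality argument [15] and Davies' exponential weights [16].

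## 2. Formulation of the Problem

Let $D\subset\mathbb R^n$, $n\ge2$, be a bounded domain with $C^\infty$ boundary $\Gamma$ and exterior normal $\nu$. Put $\Omega=D\times(0,T]$ and $S=\Gamma\times(0,T]$. The state $y$ solves

$$
\begin{gathered}
c(y)y_t-\operatorname{div}(A(y)\nabla y)+B(y)\cdot\nabla y+q(y)y=0\quad\text{in }\Omega,\\
y(x,0)=0,\qquad \nu\cdot A(y)\nabla y=g\quad\text{on }S.
\end{gathered}\tag{1}
$$

The operator of [1] is the case $c=1$, $q=0$, $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. We do not include the volume source, the general initial state or the state constraints of [1].

**Assumption 2.1.** The coefficients $v=(c,A,B,q)$ are smooth on $\mathbb R$ and bounded together with each derivative. The matrix $A$ is symmetric, $c\ge\nu_0>0$, $A\ge\nu_0I$ and $q\ge0$. We denote by $V$ any set of such $v$ with a common $\nu_0$ and a common bound in each $C^k(\mathbb R)$.

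**Assumption 2.2.** The flux is $g=G_+=\max(G,0)$, where $G$ belongs to

$$\mathcal G=\{G\in C^\infty(\overline S):\ G_t>0,\ \ G(\cdot,0)<0,\ \ \max G(\cdot,T)>0\}.$$

This set carries the $C^\infty$ topology.

We use the following standard facts [17, 18]. The substitution $y\mapsto\int_0^yc$ puts (1) in the usual divergence form. There is a unique weak solution, and it is nonnegative. Both $y$ and $\nabla y$ are Hölder continuous, and $y$ is smooth in $\overline\Omega$ outside $\{G=0\}$. The time difference quotients of $\int_0^yc$ solve linear divergence-form problems with bounded coefficients and bounded nonnegative flux, so $0\le y_t\le C$. All these bounds come from the energy inequality and local estimates. They are uniform for $v\in V$ and depend on $D$ only through the local smoothness of $\Gamma$.

**Definition 2.1.** A point $P=(x,t)$ is a *hot spot* if $y(P)=\max y(\cdot,t)>0$.

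By the strong maximum principle and Hopf's lemma, a hot spot lies on $S$ and $g(P)>0$. Also $y_t(P)>0$. Otherwise $y_t$ would have a zero minimum at $P$, and the boundary condition would give $0\ge\nu\cdot A\nabla y_t=G_t>0$ there. Put $\sigma^*=\max_{\overline\Omega}y$. Every $\sigma\in(0,\sigma^*]$ is the temperature of a hot spot.

**Definition 2.2.** A hot spot $P=(x,t)$ is *regular* if the following hold.

(a) The Hessian of $y(\cdot,t)|_\Gamma$ at $x$ is negative definite.

(b) There is no nonzero polynomial

$$\Pi(p,r)=p\cdot Mp+b\cdot p+\gamma_1r+\gamma_0,\qquad M=M^T,\tag{2}$$

for which the restriction of $\Pi(\nabla y,y_t)$ to the isotherm $S\cap\{y=y(P)\}$ vanishes to infinite order at $P$.

Condition (b) says that finitely many Taylor series are linearly independent. It therefore makes sense at $t=T$, and both conditions persist under small $C^\infty$ perturbations.

**Definition 2.3.** Let $t_0$ be the time at which $\max G(\cdot,t_0)=0$. We say that $G$ has a *simple start* if this maximum is nondegenerate and is attained at only one point $x_0$. We call $G$ *regular for $v$* if, in addition, every hot spot of $y$ is regular.

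For the control problem, let $\mathcal U\subset l_2$ be nonempty, closed, bounded and convex.

**Assumption 2.3.** For $u\in\mathcal U$ the coefficients $v[u]=v^0+\sum_ju_jv^j$ belong to $V$, and $\sum_j\|v^j\|^2_{C^k(\mathbb R)}<\infty$ for every $k$.

Let $y[u]$ be the corresponding state. Given $f_0\in L_2(S)$, $\omega\in l_2$ and $\beta\ge0$, one minimizes over $\mathcal U$ the functional

$$J_\beta(u)=\|y[u]-f_0\|^2_{L_2(S)}+\beta\|u-\omega\|_{l_2}^2 .\tag{3}$$

## 3. The Existence Theorem

In this section we prove that regular experiments exist and are generic.

Let $G$ have a simple start. Divide (1) by $c(0)$ and make an affine change of variables, so that

$$(x_0,t_0)=(0,0),\qquad c(0)=1,\qquad A(0)=I,\qquad \nu(x_0)=-e_n .$$

This multiplies $G$ by a positive function of $x$ and preserves Definitions 2.1-2.3. For $\sigma>0$ the function $y^\sigma(x,t)=\sigma^{-1}y(\sigma^{1/3}x,\sigma^{2/3}t)$ solves (1) in $\sigma^{-1/3}D$ with coefficients

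$$v^\sigma(s)=\big(c(\sigma s),\ A(\sigma s),\ \sigma^{1/3}B(\sigma s),\ \sigma^{2/3}q(\sigma s)\big)\tag{4}$$

and flux $\sigma^{-2/3}g(\sigma^{1/3}x,\sigma^{2/3}t)$. On bounded time intervals these fluxes have uniformly bounded supports and Lipschitz norms. Hence $y^\sigma$, $\nabla y^\sigma$ and $y_t^\sigma$ are bounded in $L_2\cap L_\infty$ there.

As $\sigma\to0$ the fluxes tend to $\kappa(t-Q_0(x'))_+$. Here $x=(x',x_n)$, $\kappa>0$, and $Q_0$ is a positive definite quadratic form. After flattening $\Gamma$, compactness and uniqueness for the limit problem give $y^\sigma\to U$, where

$$U(x,t)=\kappa\int_0^t(\pi r)^{-1/2}e^{-x_n^2/4r}\,\big[e^{r\Delta'}(t-r-Q_0)_+\big](x')\,dr\tag{5}$$

solves the heat equation in $x_n>0$ with this flux. The convergence is locally uniform together with the gradients. It is locally $C^\infty$ away from $\{x_n=0,\ t=Q_0\}$. Formula (5) gives

$$U(\lambda x,\lambda^2t)=\lambda^3U(x,t),\qquad 0<U\le Ct^{3/2}e^{-|x|^2/6t}.\tag{6}$$

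**Lemma 3.1.** *The function $U$ has exactly one hot spot $P_0$ of temperature $1$, and $P_0$ is regular.*

*Proof.* The function $(t-r-Q_0)_+$ is even and uniformly log-concave. Convolution with a Gaussian preserves both properties [19]. So the bracket in (5) has a unique and nondegenerate maximum at $x'=0$. With (6), this gives the uniqueness of $P_0$ and condition (a).

Put $H=U(\cdot,1)$ and $d=1-Q_0(x')$. Then

$$\Delta H+\tfrac12x\cdot\nabla H=\tfrac32H\quad(x_n>0),\qquad \partial_\nu H=\kappa d_+\quad(x_n=0).$$

Thus $H$ is analytic up to the boundary where $d>0$ [20]. Locally, modulo smooth functions, its trace is obtained from $\kappa d_+$ by a classical pseudodifferential operator with principal symbol $|k|^{-1}$. The trace is therefore a classical conormal distribution at $\{d=0\}$, with leading amplitude a nonzero multiple of $|k|^{-3}$ [21, Sections 18.2 and 20.1]. Hence, on $x_n=0$ and for small $d>0$,

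$$H=H_1+H_2\,d^2\log d,$$

where $H_1,H_2$ are smooth up to $d=0$ and $H_2\ne0$ there. At $t=1$ we have $U_t=\frac32H-\frac12x\cdot\nabla H$. Modulo smooth functions and $O(d^2|\log d|)$, it follows that

$$\nabla'H\equiv2H_2\,d\log d\;\nabla'd,\qquad U_t\equiv2H_2\,d\log d .$$

Suppose that $\Pi$ violates (b). On the boundary, $\Pi(U^{-2/3}\nabla U,U^{-1/3}U_t)$ is invariant under the dilations in (6), whose orbits are transversal to the isotherm. At $t=1$ it therefore vanishes to infinite order at $x'=0$. By analyticity it vanishes on $\{d>0\}$. Write $M'=(M_{ij})_{i,j<n}$ and $m=(M_{in})_{i<n}$. We obtain

$$
\begin{aligned}
\nabla'H\cdot M'\nabla'H&+H^{2/3}b'\cdot\nabla'H+\gamma_1HU_t+\gamma_0H^{4/3}\\
&=\kappa d\,\big(2m\cdot\nabla'H+b_nH^{2/3}-\kappa M_{nn}d\big).
\end{aligned}
$$

Expand both sides in $1$, $d\log d$, $d$, $d^2\log^2d$, with remainder $O(d^2|\log d|)$. The coefficient of $d^2\log^2d$ gives $\nabla'd\cdot M'\nabla'd=0$ on the ellipsoid $d=0$, so $M'=0$. The coefficient of $d\log d$ then gives $b'\cdot\nabla'd=-\gamma_1H^{1/3}$ there. The left side is odd and $H>0$, so $\gamma_1=0$ and $b'=0$. The constant term gives $\gamma_0=0$.

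Now the bracket on the right vanishes. Its $d\log d$ term gives $m=0$, and then $b_n=M_{nn}=0$. Thus $\Pi=0$, a contradiction. ∎

**Corollary 3.1.** *Let $G_j\to G$, where $G$ has a simple start, and let $P_j$ be hot spots for $G_j$ with temperatures $\sigma_j\to0$. Rescale about the start of $G_j$ with $\sigma=\sigma_j$. Then $P_j\to P_0$, and the states converge to $U$ in $C^\infty$ near $P_0$. In particular, $P_j$ is regular for large $j$.*

*Proof.* Having a simple start is an open condition, and the convergence proved above holds along $G_j$. The rescaled times of $P_j$ are bounded, since $U(0,t)>1$ for large $t$. The rescaled points lie in the supports of the fluxes, so they are bounded too. Each limit point is a hot spot of $U$ of temperature $1$. ∎

**Theorem 3.1.** *For every $v$ satisfying Assumption 2.1, the functions $G$ that are regular for $v$ form an open dense subset of $\mathcal G$.*

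*Proof.* Let $G$ be regular and let $G_j\to G$ have hot spots $P_j$. Along a subsequence, either their temperatures tend to zero, or $P_j$ tends to a hot spot for $G$, near which the states converge in $C^\infty$. In both cases $P_j$ is eventually regular. This proves openness.

For density, subtract $\epsilon|x-x_0|^2$ from $G$ to obtain a simple start, and extend $G$ slightly beyond $T$. By Corollary 3.1 there is $\sigma_1>0$ such that, for all nearby functions, the hot spots of temperature below $\sigma_1$ are regular. Let $\mathcal P$ be the compact set of hot spots for $G$ with $t\le T$ and temperature at least $\sigma_1$.

*Step 1.* Perturb $G$ by small multiples of functions $\psi\in C_0^\infty(\{G>0\})$. The state depends smoothly on the multipliers, by the implicit function theorem in $W_p^{2,1}$, $p>n+2$, and local regularity. Its derivative $z$ solves a linear parabolic problem with flux $\psi$ and zero initial value.

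We claim that at $P\in\mathcal P$ the jets of $z|_S$ and $\psi$, of any fixed order, can be prescribed arbitrarily. Use coordinates $(\xi,t)$ on $S$ centred at $P$. If the claim fails, then $\ell_1z(P)+\ell_2\psi(P)=0$ for all $\psi$, where $\ell_1,\ell_2$ are differential operators with constant coefficients, not both zero.

Take $\psi=\psi_0(\xi/\epsilon,t/\epsilon^2)$. By the energy and Schauder estimates, $\epsilon^{-1}z(\epsilon x,\epsilon^2t)$ converges locally in $C^\infty$ to the half-space solution with frozen coefficients. Retain the terms most singular in $\epsilon$ and take Fourier transforms. In suitable linear coordinates this gives

$$p_1(k,k_0)\,(ik_0+|k|^2)^{-1/2}+p_2(k,k_0)=0$$

with polynomials $p_1,p_2$, not both zero. This is impossible, since $ik_0+|k|^2$ is not the square of a rational function.

By the boundary condition, the claim also holds for $(z,\partial_\nu z)|_S$. Fix an order. By compactness there are a finite family $G+\sum\mu_j\psi_j$ and a neighbourhood $O\subset\{y_t>0\}$ of $\mathcal P$ with the following property. For $P\in O$ and small $\mu$, the map from $\mu$ to the jet of $(y,\partial_\nu y)|_S$ at $P$ is a submersion. For small $\mu$, all hot spots with $t\le T$ and temperature at least $\sigma_1$ lie in $O$.

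*Step 2.* We use the following count. Suppose that $N$ equations in $\mu$ and fewer than $N$ further variables have independent differentials. Then they are solvable only for a null set of $\mu$.

If (a) fails at a maximum, there is a unit vector $e\in\mathbb R^{n-1}$ with

$$\nabla_\xi y=0,\qquad D_\xi^2y\,e=0,\qquad D^3_\xi y(e,e,e)=0 .$$

These are $2n-1$ independent equations, and $(P,e)$ comprises $2n-2$ variables. So (a) holds at all hot spots in $O$ for almost every $\mu$.

For (b), take the curve in the isotherm through $P$ that lies above $\xi=\xi_P+re_1$. Let $\zeta(r)$ be the value of $(\nabla y,y_t)$ along it. Then $\zeta^{(j)}(0)$ is the $j$th derivative of $(\nabla y,y_t)$ in the tangent direction, plus terms of lower order. By this triangular structure, the jet of $\zeta$ is also a submersive function of $\mu$.

Let $N$ exceed $n$ plus the dimension of the space (2), and use jets of $\zeta$ of order $2N$. If (b) fails, there are $l<N$ and a polynomial $\Pi$ of the form (2) such that

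$$\Pi\circ\zeta=O(r^{l+N}),\qquad(\nabla\Pi)\circ\zeta\ \text{ vanishes to order exactly }l.$$

Indeed, if the polynomial given by (b) has $(\nabla\Pi)\circ\zeta=O(r^N)$, replace it by one of its nonzero first derivatives and take $l=0$.

The variation $\nabla\Pi(\zeta)\cdot\delta\zeta$ can be any series that is $O(r^l)$. Hence the vanishing of the coefficients of $r^l,\dots,r^{l+N-1}$ in $\Pi\circ\zeta$ is a system of $N$ equations, independent at this point. The further variables $(P,\Pi)$ are fewer than $N$. Thus almost every small $\mu$ gives a regular function. ∎

## 4. The Stability Theorem

We first prove two linear lemmas. Write $x=(\xi,\eta)\in\mathbb R^{n-1}\times[0,\infty)$ and let $\tau\ge0$ be backward time. Let $Q(\xi)$ be a positive definite quadratic form, and put $\rho=\tau+Q(\xi)$.

Let $\mathcal H_d$ consist of the functions $\tau^{d/2}\Phi(x/\sqrt\tau)$, where $\Phi$ is the restriction of a Schwartz function to $\eta\ge0$. Away from the origin these functions vanish to infinite order at $\tau=0$. For $\varphi\in\mathcal H_d$ define the moments $m_\alpha(\varphi)$ by

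$$\int_{Q(\xi)<\rho}\xi^\alpha\varphi(\xi,0,\rho-Q(\xi))\,d\xi=m_\alpha(\varphi)\,\rho^{(d+|\alpha|+n-1)/2}.\tag{7}$$

**Lemma 4.1.** *Let $d\in\frac12+\mathbb Z$, $f\in\mathcal H_{d-2}$ and $K\in\mathbb N$. The equation $(\partial_\tau-\Delta)\varphi=f$ has a solution $\varphi\in\mathcal H_d$ with arbitrarily prescribed $m_\alpha(\varphi)$ and $m_\alpha(\varphi_\eta)$, $|\alpha|\le K$.*

*Proof.* Let $F$ be a Schwartz profile of $f$. For $\operatorname{Re}d>-n$, Duhamel's formula gives a solution with profile

$$\widehat\Phi(k)=2\int_0^1r^{d+n-1}e^{-(1-r^2)|k|^2}\widehat F(rk)\,dr .$$

Taylor expansion at $r=0$ continues this Schwartz function meromorphically in $d$, with poles only at integers. This gives one solution for our $d$.

It remains to show that the listed moments are linearly independent on the solutions with $f=0$. By differentiating (7) we see that applying $\partial_\tau$ to $\varphi$ multiplies each moment by a number. This number is nonzero because $d\notin\mathbb Z$. We may therefore assume $d>1$.

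Multiply (7) by $e^{-\rho}$ and integrate. A linear relation among the moments then gives polynomials $p_0,p_1$, not both zero, such that

$$\iint_{\eta=0}e^{-\tau-Q(\xi)}\big(p_0(\xi)\varphi+p_1(\xi)\varphi_\eta\big)\,d\xi\,d\tau=0$$

for all such solutions. With the heat kernel $\mathcal K$ of $\mathbb R^n$ and a multi-index $\mu$, take

$$\varphi=\partial_\xi^\mu\int_0^\infty r^{d+n+|\mu|-1}\mathcal K(\xi,\eta+r,\tau)\,dr\in\mathcal H_d .$$

Put $\Lambda=\sqrt{1+|k|^2}$. The Fourier transform in $\xi$ of $\int_0^\infty e^{-\tau}\varphi\,d\tau$ is a nonzero multiple of $k^\mu\Lambda^{-d-n-|\mu|-1}e^{-\Lambda\eta}$. Parseval's identity gives

$$\int\big(p_0^*(k)-\Lambda p_1^*(k)\big)e^{-Q^*(k)}\Lambda^{-d-n-1}(k/\Lambda)^\mu\,dk=0\qquad\text{for all }\mu .$$

Here $Q^*$ is positive definite and $p_0^*,p_1^*$ are polynomials, not both zero. The map $k\mapsto k/\Lambda$ is a homeomorphism onto the open unit ball. The Weierstrass approximation theorem therefore gives $p_0^*=\Lambda p_1^*$. This is impossible, since $\Lambda$ is not rational when $n\ge2$. ∎

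Let $Z=\{\tau\ge0,\ \eta\ge0,\ \rho+\eta^2\le\rho_0\}$. Consider on $Z$ an operator with smooth coefficients

$$L=-\partial_\tau-\sum a_{ij}\partial_{x_i}\partial_{x_j}+\sum b_i\partial_{x_i}+b_0,\qquad a_{ij}(0)=\delta_{ij}.\tag{8}$$

For $z\in C^\infty(Z)$, let $z_0$ and $z_1$ be the traces of $z$ and $a_{nn}z_\eta$ on $\eta=0$, regarded as functions of $(\xi,\rho)$. We write f.p. for Hadamard's finite part.

**Lemma 4.2.** *For every multi-index $\gamma$ there are $K$ and $C$ such that*

$$
\begin{aligned}
\Big|\mathrm{f.p.}\!\int_0^{\rho_0}\rho^{-13/4}\,\partial_\xi^\gamma z_0(0,\rho)\,d\rho\Big|
\le C\Big(&\|z\|_{L_2(Z)}+\|Lz\|_{C^K(Z)}\\
&+\sum_{|\alpha|\le K+1}\sup\big(|\partial_\xi^\alpha z_0|+|\partial^\alpha_\xi z_1|\big)\Big).
\end{aligned}\tag{9}
$$

*The constants are uniform for $Q$ in a compact set and coefficients bounded in $C^\infty$.*

The left side is a derivative of order $9/4$ in $\rho$, while the last sum contains no derivative in $\rho$.

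*Proof.* Let $\phi$ be smooth and vanish at $\tau=0$ and near $\rho+\eta^2=\rho_0$. Green's formula reads

$$\int_Z(\phi Lz-zL^*\phi)=\int_{\eta=0}(z_1\phi-z_0\mathcal N\phi)\,d\xi\,d\rho,\tag{10}$$

where $\mathcal N$ is a first-order operator in $x$ with principal part $\partial_\eta$ at the origin. Taylor expansion of the coefficients gives

$$L^*\sim\partial_\tau-\Delta+\sum_{j\ge1}L_j,\qquad \mathcal N\sim\partial_\eta+\sum_{j\ge1}\mathcal N_j,$$

with $L_j:\mathcal H_d\to\mathcal H_{d+j-2}$ and $\mathcal N_j:\mathcal H_d\to\mathcal H_{d+j-1}$.

Put $d=-\frac92-|\gamma|-n$ and fix an integer $K\ge1-d$. We choose $\varphi_j\in\mathcal H_{d+j}$, $0\le j\le K$, successively, with

$$(\partial_\tau-\Delta)\varphi_j=-\sum_{i<j}L_{j-i}\varphi_i,\qquad \psi_j:=\partial_\eta\varphi_j+\sum_{i<j}\mathcal N_{j-i}\varphi_i .$$

By Lemma 4.1 we can make all $m_\alpha(\varphi_j)$ and $m_\alpha(\psi_j)$ with $|\alpha|\le K$ vanish, except that $m_\gamma(\psi_0)=\gamma!$. For $\varphi=\sum\varphi_j$, the functions $L^*\varphi$ and $\mathcal N\varphi-\sum\psi_j$ are bounded on $Z$.

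Let $\chi$ be a smooth function equal to $1$ near $0$ and to $0$ beyond $\rho_0/2$. In (10) take

$$\phi=\big[\chi(\rho+\eta^2)-\chi((\rho+\eta^2)/\epsilon^2)\big]\varphi .$$

By Taylor's formula and homogeneity, each term is the sum of a constant, finitely many multiples of $\epsilon^{j+1/2}$ with $j\in\mathbb Z$, and $o(1)$. We compare the constants.

Terms in which the inner cutoff is differentiated contribute no constant. Terms in which the outer cutoff is differentiated are bounded by the right side of (9), and so is the term containing $zL^*\varphi$. The constant in $\int\phi Lz$ is $O(\|Lz\|_{C^K})$.

In the boundary integral, expand $z_0$ and $z_1$ in $\xi$ to order $K$, at fixed $\rho$. The functions $|\xi|^{K+1}\varphi_j$ and $|\xi|^{K+1}\psi_j$ are bounded, so the remainders are controlled by the last sum in (9). By (7), just one polynomial term survives. Its constant is

$$-\,\mathrm{f.p.}\int\chi(\rho)\,\rho^{-13/4}\,\partial_\xi^\gamma z_0(0,\rho)\,d\rho .$$

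Removing $\chi$ causes an admissible error, and (9) follows. ∎

From now on $G$ is regular for $v$, and we use the normalization of Section 3. Let $S_0$ be any relatively open subset of $\overline S$ containing $(x_0,t_0)$ and all hot spots of $y$. Let $\tilde y$ be the state for $\tilde v\in V$ with the same flux. Put $w=\tilde y-y$, $\delta v=\tilde v-v$ and

$$\varepsilon=\|w\|_{L_2(S_0)}+|\delta c(0)|+|\delta A(0)| .$$

Subtracting the two problems gives

$$
\begin{gathered}
\tilde c(\tilde y)w_t-\operatorname{div}(\tilde A(\tilde y)\nabla w+hw)+\tilde B(\tilde y)\cdot\nabla w+h_0w\\
=\operatorname{div}(\delta A(y)\nabla y)-\delta B(y)\cdot\nabla y-\delta c(y)y_t-\delta q(y)y,\\
\nu\cdot\big(\tilde A(\tilde y)\nabla w+hw+\delta A(y)\nabla y\big)=0\quad\text{on }S.
\end{gathered}\tag{11}
$$

Here $h=[\tilde A]\nabla y$ and $h_0=[\tilde c]y_t+[\tilde B]\cdot\nabla y+[s\tilde q(s)]$ are bounded, where $[F]=\int_0^1F'(y+rw)\,dr$.

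Let $\theta=(\delta A',\delta B,\delta c,\delta q)$, the prime denoting the derivative in $s$. Under (4) its components become $\sigma^{a_i}\theta_i(\sigma s)$, where $a_i=1,\frac13,0,\frac23$ for the four groups. Put

$$E(\sigma)=\max_i\ \sigma^{a_i}\max_{[0,\sigma]}|\theta_i| .$$

**Lemma 4.3.** *There is a constant $C_0$, and for each $\vartheta\in(0,1)$ a constant $C_\vartheta$, such that for all $\tilde v\in V$, $0<\sigma\le\sigma^*$ and all $i$,*

$$\sigma^{a_i}\Big|\int_0^1\frac{\theta_i(\sigma)-\theta_i(\sigma-\sigma\rho)}{\rho^{5/4}}\,d\rho\Big|\le C_0E(\sigma)+C_\vartheta\,\sigma^{-n}\varepsilon^\vartheta .\tag{12}$$

*Proof.* Choose a hot spot $P$ of temperature $\sigma$. Rescale by (4), and keep the same letters for the rescaled functions. By Corollary 3.1, every sequence of such configurations has a subsequence along which $y$ converges in $C^\infty$ near a regular hot spot. The functions $\tilde y$ are uniformly smooth there. All neighbourhoods and constants below can therefore be chosen independently of $\sigma$, $P$ and $\tilde v$.

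Put $E'=E(\sigma)+|\delta A(0)|$. Up to the time of $P$ we have $0\le y\le1$, and $|\theta|+|\delta v|\le CE'$ on $[0,1]$. The energy inequality for (11) gives $\|w\|_{L_2}\le CE'$ up to that time.

Flatten $\Gamma$. By (a) and the Morse lemma with a parameter, a time-dependent change of the tangential variables gives $y|_S=\mu(t)-|\xi|^2$ with $\mu'>0$. Take $\tau=1-\mu(t)$, divide (11) by a positive function, and make a linear change of $x$ preserving the half-space. Then $y=1-\rho$ on $\eta=0$, and on a small set $Z$ the equation becomes

$$Lw=R\cdot\theta(y)+R_1\cdot\delta A(y).$$

Here $L$ has the form (8), the functions $R,R_1$ are smooth, and $R\cdot\theta$ is a positive multiple of

$$\nabla y\cdot\delta A'\,\nabla y-\delta B\cdot\nabla y-\delta c\,y_t-\delta q\,y .$$

We take $Z$ so small that $Z_0=Z\cap\{\eta=0\}$ lies in the rescaled $S_0$.

Let $I$ denote integration from $s=1$. Put $a=\sum a_{ij}y_{x_i}y_{x_j}$, which is positive since $g(P)>0$. For smooth $r$,

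$$L\big(r\cdot I^{k+2}\theta(y)\big)=-a\,r\cdot I^k\theta(y)+\text{smooth multiples of }I^{k+1}\theta(y),\ I^{k+2}\theta(y).$$

Also $\delta A-\delta A(1)$ is part of $I\theta$. Starting from $r_2=-R/a$, we thus find recursively smooth $r_k$ such that

$$W=\sum_{k=2}^{K+2}r_k\cdot I^k\theta(y)\qquad\text{satisfies}\qquad\|L(w-W)\|_{C^K(Z)}\le CE' .$$

Apply Lemma 4.2 to $z=w-w(\xi,0,\tau)-W$. Its first trace is

$$z_0=-\sum_k r_k(\xi,\rho)\cdot I^k\theta(1-\rho).$$

By the boundary condition in (11), $z_1$ is a smooth combination of $w|_{Z_0}$, its first derivatives, $\delta A(1-\rho)$ and the $I^k\theta(1-\rho)$. Derivatives in $\xi$ at fixed $\rho$ do not act on the last two kinds of factor. Hence the right side of (9) is at most $C(E'+\|w\|_{C^{K+2}(Z_0)})$. Moreover,

$$\partial_\rho^2\partial_\xi^\gamma z_0(0,\rho)=-\partial_\xi^\gamma r_2(0,0)\cdot\theta(1-\rho)+O(E'\rho).$$

Two integrations by parts in (9) now give

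$$\Big|\partial_\xi^\gamma r_2(0,0)\cdot\int_0^1\frac{\theta(1)-\theta(1-\rho)}{\rho^{5/4}}\,d\rho\Big|\le C\big(E'+\|w\|_{C^{K+2}(Z_0)}\big).$$

The terms at $\rho=\rho_0$ and the integral over $(\rho_0,1)$ are $O(E')$ and have been included on the right.

The vectors $\partial_\xi^\gamma r_2(0,0)$ are the derivatives of $-R/a$ along the isotherm $\rho=0$. By (b), finitely many of them span the space in which $\theta$ takes its values. Finally, interpolation with the uniform $C^\infty$ bounds gives

$$\|w\|_{C^{K+2}(Z_0)}\le C_\vartheta\|w\|^\vartheta_{L_2(Z_0)}\le C_\vartheta\big(\sigma^{-1-(n+1)/6}\varepsilon\big)^\vartheta .$$

Since $\sigma$ and $\varepsilon$ are bounded, (12) follows. ∎

Inequality (12) carries information from lower to higher temperatures. The next lemma starts this process.

**Lemma 4.4.** *For each $N\in\mathbb N$ there are $C,\sigma_1>0$ such that*

$$E(\sigma)\le C(\sigma^{-n}\varepsilon+\sigma^N)\qquad(0<\sigma\le\sigma_1,\ \tilde v\in V).$$

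*Proof.* Otherwise there are $\sigma_j\to0$ and $\tilde v_j\in V$ for which $E_j=E(\sigma_j)$ exceeds $j(\sigma_j^{-n}\varepsilon_j+\sigma_j^N)$. In particular $\varepsilon_j\to0$.

On bounded intervals, the rescaled $\theta/E_j$ differs by $o(1)$ from its Taylor polynomial of degree $N-1$, and it has norm $1$ on $[0,1]$. Along a subsequence, the rescaled $\delta v/E_j$ therefore converges locally uniformly to a nonzero polynomial $(c_*,A_*,B_*,q_*)$. It satisfies $c_*(0)=0$ and $A_*(0)=0$.

By the energy inequality for (11), the rescaled $w/E_j$ has a weak limit $W$ of finite energy on $0<t<1$. This limit has zero initial value and solves

$$
\begin{gathered}
W_t-\Delta W=\operatorname{div}(A_*(U)\nabla U)-B_*(U)\cdot\nabla U-c_*(U)U_t-q_*(U)U\quad(x_n>0),\\
\nu\cdot(\nabla W+A_*(U)\nabla U)=0\quad(x_n=0).
\end{gathered}
$$

Its trace vanishes, because $\sigma_j^{-n}\varepsilon_j/E_j\to0$.

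By uniqueness, $W$ is the sum of the solutions generated by the separate monomials, and these exist for all $t>0$. By (6), a monomial of degree $k-1$ generates a parabolically homogeneous solution. Its degree is $3k$ for $(c_*,A_*)$, $3k+1$ for $B_*$, and $3k+2$ for $q_*$. These degrees are distinct, so each of these solutions has zero trace.

Write the monomials of degree $k-1$ as $ks^{k-1}(\gamma_1,M,b,\gamma_0)$. Test the equations with $e^{p\cdot x-t}$, where

$$p=(i\zeta,-\Lambda),\qquad \Lambda=\sqrt{1+|\zeta|^2},\qquad\zeta\in\mathbb R^{n-1}.$$

This amounts to a Fourier transform in $x'$. Let $\mathcal S_k(p)$ and $\mathcal V_k(p)$ be the integrals of $U^ke^{p\cdot x-t}$ over $\{x_n=0,\,t>0\}$ and $\{x_n>0,\,t>0\}$. The terms containing the solution disappear, because $p\cdot p=1$ and its trace is zero. We obtain

$$(\nu\cdot Mp)\,\mathcal S_k=(p\cdot Mp-\gamma_1)\,\mathcal V_k,\qquad(b\cdot\nu)\,\mathcal S_k=(b\cdot p)\,\mathcal V_k,\qquad\gamma_0\mathcal V_k=0.\tag{13}$$

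Taking $\zeta=0$ gives $\gamma_0=0$.

Let $k\ge2$. By (6), $\mathcal S_k$ and $\mathcal V_k$ are holomorphic for $|\operatorname{Re}p|^2<4/3$. So (13) holds near $-e_n$ on the complex quadric $p\cdot p=1$. It then holds on the whole real unit sphere, which is connected. On that sphere $\mathcal S_k,\mathcal V_k>0$.

Thus the odd function $\nu\cdot Mp$ and the even function $p\cdot Mp-\gamma_1$ have the same sign at every point, and both vanish. Hence $M=\gamma_1I$ and $M\nu=0$, so $M=0$ and $\gamma_1=0$. Likewise $b\cdot p$ has constant sign, so $b=0$.

For $k=1$ we already have $M=0$ and $\gamma_1=0$. Since $U$ solves the heat equation, $\mathcal V_1=\mathcal S_1/(2\Lambda)$. Then (13) gives $\Lambda b_n+i\zeta\cdot b'=0$ for small $\zeta$, and $b=0$. The limit polynomial is zero, a contradiction. ∎

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $G$ be regular for $v$. Let $S_0\subset\overline S$ be relatively open and contain $(x_0,t_0)$ and all hot spots. For every $k\in\mathbb N$ and $\vartheta\in(0,1)$ there is $C$ such that, for all $\tilde v\in V$,*

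$$\|\tilde v-v\|_{C^k[0,\sigma^*]}\le C\Big(\|\tilde y-y\|_{L_2(S_0)}+|\tilde c(0)-c(0)|+|\tilde A(0)-A(0)|\Big)^{\vartheta}.\tag{14}$$

*Proof.* Choose $\lambda>1$ so large that

$$\int_0^{1/2}\big(1-(1-\rho)^{\lambda-1}\big)\rho^{-5/4}\,d\rho\ge C_0+1 .$$

This choice does not depend on $\vartheta$ or $N$. Fix $N>\lambda$, let $0<\sigma_0\le\sigma_1/2$, and put

$$\mathcal M=\max_i\ \max_{0\le s\le\sigma^*}|\theta_i(s)|\,\max(s,\sigma_0)^{a_i-\lambda}.$$

Let the maximum be attained at the index $i$ and the point $s=\sigma$. If $\sigma\le2\sigma_0$, then $\mathcal M\le\sigma_0^{-\lambda}E(2\sigma_0)$, and Lemma 4.4 applies.

If $\sigma>2\sigma_0$, then $E(\sigma)=\sigma^{a_i}|\theta_i(\sigma)|=\mathcal M\sigma^\lambda$. The integrand in (12) has constant sign, and for $\rho\le\frac12$ we have

$$|\theta_i(\sigma-\sigma\rho)|\le(1-\rho)^{\lambda-1}|\theta_i(\sigma)| .$$

So the left side of (12) is at least $(C_0+1)\mathcal M\sigma^\lambda$, and $\mathcal M\le C_\vartheta\sigma_0^{-\lambda-n}\varepsilon^\vartheta$. In both cases

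$$\max_{[0,\sigma^*]}|\theta|\le C\mathcal M\le C\big(\sigma_0^{-\lambda-n}\varepsilon^\vartheta+\sigma_0^{N-\lambda}\big).$$

If $\varepsilon=0$, let $\sigma_0\to0$. If $0<\varepsilon\le1$, take $\sigma_0=\frac12\sigma_1\varepsilon^{1/N}$. This gives $\max|\theta|\le C\varepsilon^{\vartheta-(\lambda+n)/N}$, and the exponent can be made arbitrarily close to $1$. The case $\varepsilon>1$ is trivial. Integrating $\delta A'$ and interpolating with the bounds that define $V$, we obtain (14). ∎

## 5. The Uniqueness Theorem

It remains to determine $c(0)$ and $A(0)$. For this we use the whole boundary.

**Lemma 5.1.** *If $G$ has a simple start and $\tilde y=y$ on $S$, then $\tilde c(0)=c(0)$ and $\tilde A(0)=A(0)$.*

*Proof.* Put $A_0=A(0)/c(0)$ and $\tilde A_0=\tilde A(0)/\tilde c(0)$, and suppose that they differ. After exchanging $v$ and $\tilde v$ if necessary, there are $p\in\mathbb R^n$ and $\mu>0$ with

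$$p\cdot\tilde A_0p<\mu<p\cdot A_0p,\qquad\nu(x_0)\cdot A_0p<0 .$$

Recall that $(x_0,t_0)=(0,0)$. All integrals below are over $0<t<t_1$, where $t_1$ is so small that $y$ and $\tilde y$ stay close to zero.

Let $\mathcal C,\mathcal A,\mathcal B$ be the primitives of $c,A,B$ that vanish at $0$, evaluated at $y$. Testing (1) with $\varphi=e^{Rp\cdot x-R^2\mu t}$ gives

$$
\begin{aligned}
\int_Sg\varphi=\int_D\mathcal C\varphi\Big|_{t=t_1}&+\int_\Omega\big(R^2\mu\,\mathcal C-R^2p\cdot\mathcal Ap-Rp\cdot\mathcal B+qy\big)\varphi\\
&+\int_S\nu\cdot(R\mathcal Ap+\mathcal B)\varphi .
\end{aligned}
$$

For large $R$ the integrand over $\Omega$ is nonpositive. So is the last integrand on $|x|<r$, for some fixed $r>0$. The left side is at least $C^{-1}R^{-n-3}$. Therefore

$$R^{-n-3}\le Ce^{CR-R^2\mu t_1}+CR\int_{S\cap\{|x|\ge r\}}y\varphi .\tag{15}$$

For $p'$ close to $p$, put $\varphi'=e^{Rp'\cdot x-R^2\mu t}$ and $z=\tilde y\varphi'$. Test the equation for $\tilde y$ with $\tilde y\varphi'^2$, and use

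$$\tilde A\nabla\tilde y\cdot\nabla(\tilde y\varphi'^2)=\tilde A\nabla z\cdot\nabla z-R^2(p'\cdot\tilde Ap')z^2 .$$

Since $p'\cdot\tilde A_0p'<\mu$, for large $R$ we get

$$\int_\Omega(|\nabla z|^2+R^2z^2)\le C\int_Sg\varphi'z .$$

On the support of $g$ we have $|x|\le C\sqrt t$, so $g\varphi'$ is bounded uniformly in $R$. The trace inequality now gives $\|z\|_{L_2(S)}\le C$.

Apply this with $p'=p\pm\epsilon e_j$, $j=1,\dots,n$. At each point with $|x|\ge r$, one of these choices has $\varphi\le e^{-\epsilon Rr/\sqrt n}\varphi'$. Since $y=\tilde y$ on $S$, the last integral in (15) is exponentially small in $R$. This contradicts (15).

Hence $(\tilde c(0),\tilde A(0))=\lambda(c(0),A(0))$ for some $\lambda>0$. The rescaling of Section 3 gives $y^\sigma\to U$ and $\tilde y^\sigma\to U/\lambda$. The traces agree, so $\lambda=1$. ∎

**Theorem 5.1.** *Let $v$ satisfy Assumption 2.1, and let $G$ belong to the open dense subset of $\mathcal G$ consisting of the functions regular for $v$. Suppose that $\tilde v$ satisfies Assumption 2.1 and that its state for the flux $G_+$ equals $y$ on $S$. Then*

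$$\tilde c=c,\qquad\tilde A=A,\qquad\tilde B=B,\qquad\tilde q=q\qquad\text{on }[0,\sigma^*].$$

*Proof.* By Lemma 5.1, the right side of (14) is zero. ∎

The interval cannot be enlarged, since other values of the coefficients do not enter (1).

**Theorem 5.2.** *Let Assumptions 2.1-2.3 hold. Then (3) has a minimizer for every $\beta\ge0$.*

*Suppose further that $G$ is regular for $v=v[u^\dagger]$, where $u^\dagger\in\mathcal U$, and that $\|f_0-y[u^\dagger]\|_{L_2(S)}\le\delta$. Let $u\in\mathcal U$ satisfy $J_\beta(u)\le\min J_\beta+\delta^2$. Then:*

(i) *if $\delta=\beta=0$, then $v[u]=v$ on $[0,\sigma^*]$;*

(ii) *$v[u]\to v$ in $C^\infty[0,\sigma^*]$ as $\delta+\beta\to0$;*

(iii) *if $c(0)$ and $A(0)$ do not depend on the control, then for every $k$ and every $\vartheta\in(0,1)$,*

$$\|v[u]-v\|_{C^k[0,\sigma^*]}\le C(\delta+\sqrt\beta)^\vartheta .$$

*Proof.* The set $\mathcal U$ is weakly compact. By Assumption 2.3, weak convergence of controls implies convergence of the coefficients in every $C^k$. By (11) it then implies convergence of the states in $L_2(S)$. So $J_\beta$ is weakly lower semicontinuous and attains its minimum.

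Comparison with $u^\dagger$ gives $\|y[u]-y[u^\dagger]\|_{L_2(S)}\le C(\delta+\sqrt\beta)$. Now (i) follows from Theorem 5.1 and (iii) from Theorem 4.1. For (ii), apply Theorem 5.1 to each weak limit point of the controls. ∎

## 6. Conclusion

For a smooth body in dimension $n\ge2$, heated from constant temperature by a generic flux of the class in Assumption 2.2, one boundary record determines all the smooth coefficients of (1) on the attained range. For such experiments, optimal coefficients converge to the true ones on this range as the noise and the regularization vanish, whatever the prior $\omega$.

The rate was proved only when $c(0)$ and $A(0)$ are known. Nonconstant initial temperatures, and fluxes switched on simultaneously over an open part of the boundary, are not covered.

## References

[1] M.H. Farag, T.A. Talaat, E.M. Kamal, Well-posedness of a quasilinear parabolic optimal control problem, *Int. J. Pure Appl. Math.*, **76**, No. 2 (2012), 157-165.

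[2] J.R. Cannon, P. DuChateau, An inverse problem for a nonlinear diffusion equation, *SIAM J. Appl. Math.*, **39** (1980), 272-289.

[3] P. DuChateau, Monotonicity and uniqueness results in identifying an unknown coefficient in a nonlinear diffusion equation, *SIAM J. Appl. Math.*, **41** (1981), 310-323.

[4] N.V. Muzylev, On the uniqueness of the simultaneous determination of thermal conductivity and volume heat capacity, *USSR Comput. Math. Math. Phys.*, **23**, No. 1 (1983), 69-73.

[5] H. Egger, J.-F. Pietschmann, M. Schlottbom, Identification of nonlinear heat conduction laws, arXiv:1404.2535.

[6] B. Kaltenbacher, W. Rundell, On uniqueness and reconstruction of a nonlinear diffusion term in a parabolic equation, arXiv:2101.06696.

[7] H. Egger, J.-F. Pietschmann, M. Schlottbom, On the uniqueness of nonlinear diffusion coefficients in the presence of lower order terms, arXiv:1703.07459.

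[8] A. Feizmohammadi, Y. Kian, G. Uhlmann, An inverse problem for a quasilinear convection-diffusion equation, arXiv:2111.07374.

[9] J. Choy, Y. Kian, Simultaneous stable determination of quasilinear terms for parabolic equations, arXiv:2412.06349.

[10] G.S. Alberti, S. Sanna, M. Santacesaria, Inverse problems with a single random experiment, arXiv:2612.13517.

[11] P. DuChateau, W. Rundell, Unicity in an inverse problem for an unknown reaction term in a reaction-diffusion equation, *J. Differential Equations*, **59** (1985), 155-164.

[12] M.V. Klibanov, Global uniqueness of a multidimensional inverse problem for a nonlinear parabolic equation by a Carleman estimate, *Inverse Problems*, **20** (2004), 1003-1032.

[13] G. Alessandrini, Singular solutions of elliptic equations and the determination of conductivity by boundary measurements, *J. Differential Equations*, **84** (1990), 252-272.

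[14] I.E. Segal, R.W. Goodman, Anti-locality of certain Lorentz-invariant operators, *J. Math. Mech.*, **14** (1965), 629-638.

[15] M. Golubitsky, V. Guillemin, *Stable Mappings and Their Singularities*, Springer, New York (1973).

[16] E.B. Davies, *Heat Kernels and Spectral Theory*, Cambridge University Press (1989).

[17] O.A. Ladyzhenskaya, V.A. Solonnikov, N.N. Ural'tseva, *Linear and Quasilinear Equations of Parabolic Type*, AMS, Providence (1968).

[18] G.M. Lieberman, *Second Order Parabolic Differential Equations*, World Scientific, Singapore (1996).

[19] H.J. Brascamp, E.H. Lieb, On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.*, **22** (1976), 366-389.

[20] C.B. Morrey, L. Nirenberg, On the analyticity of the solutions of linear elliptic systems of partial differential equations, *Comm. Pure Appl. Math.*, **10** (1957), 271-290.

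[21] L. Hörmander, *The Analysis of Linear Partial Differential Operators III*, Springer, Berlin (1985).
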